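\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{prob}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Enc}{\mathrm{Enc}}

\title{Optimal Stable Quantizers for Periodically Time-Varying Systems\\ Can Be Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantizer that minimizes the worst-case output error of a linear periodically time-varying (LPTV) plant is known in closed form when the plant has relative degree one at every phase. It is stable when the plant is also minimum phase. This paper shows that neither hypothesis can be dropped if optimality is sought among all stable causal quantizers. For each hypothesis, a single-input single-output plant with rational coefficients and finite impulse response is constructed that violates only that hypothesis. The plant has an optimal stable quantizer, but no such quantizer is computable. Nor is any given by a finite-dimensional semialgebraic recursion, even with arbitrary real coefficients. In the same two plant classes, it is undecidable whether the optimal error equals one, at a fixed order and period, and it is NP-hard to approximate this error within a certain constant factor greater than one. Unless integer factoring has polynomial-size circuits, stable quantizers within that factor of optimal cannot always be implemented by polynomial-size circuits. Cyclic reformulation carries the uncomputability, undecidability and NP-hardness over to square multivariable time-invariant plants.
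\end{abstract}

\section{Introduction}\label{sec:intro}

When an actuator accepts only discrete values, each command has to be rounded before it is applied. A dynamic quantizer chooses each rounding in the light of the earlier ones, so that the plant output stays close to its unquantized value.

For square linear time-invariant (LTI) plants with $CB$ nonsingular, \citet{as1} found a formula for a quantizer with the least worst-case output error within a class of linear dynamic quantizers. \citet{okajima} obtained the periodic version by cyclic reformulation. That formula needs relative degree one at every phase, and the quantizer is stable exactly when the plant is periodically minimum phase. The same paper identifies nonuniform relative degree and nonminimum phase zeros as cases without a stable closed-form solution.

Numerical methods for these cases, such as those of \citet{as2} and \citet{sawada} for LTI plants, search over linear quantizer dynamics. Linearity is a restriction, since nonlinear laws can outperform linear ones in peak-to-peak control \citep{stoorvogel}. It is therefore natural to ask whether a richer formula, or at least an algorithm, gives an optimal stable quantizer for every plant.

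This paper shows that the answer is no, already for single-input single-output (SISO) periodic plants with rational coefficients and finite impulse response. The following results hold both for plants of relative degree one and for minimum phase plants.

First, there is a plant whose optimal error is attained by a stable quantizer, but by no stable quantizer that is computable or semialgebraic (Theorem~\ref{thm:main}). This concerns one fixed plant with a known optimal error, so no amount of offline design removes the obstacle. Second, it is undecidable whether the optimal error of a given plant equals one (Theorem~\ref{thm:undec}). Third, a complexity barrier remains when a fixed small relative loss is allowed (Theorem~\ref{thm:approx}). Corollary~\ref{cor:lti} gives the consequences for square multivariable LTI plants.

The closest earlier results concern verification and reachability. \citet{bt} proved that boundedness of switched linear systems is undecidable. \citet{fijalkow} proved that LTI reachability is undecidable for nonconvex input sets and is as hard as the Positivity Problem for convex ones. Controlled invariance was shown to be semidecidable by \citet{vidal}, and checking it for a given polytope is coNP-complete \citep{villanueva}. Games without computable winning strategies go back to \citet{rabin}, and \citet{boche} proved noncomputability of spectral factorization for general computable spectra. In the present problem the data are finitely many rational numbers, and there is no switching signal and no constraint set. The only uncertainty is the rounding error of one scalar input.

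The proofs use the period to divide this input into time slots with different roles. Some slots let the command signal spell a word, others store the state of a positive switched system, and the remaining ones check that this state is updated correctly. Several standard ideas are borrowed: interpolation between vertex controls \citep{gutman}, evaluation of Diophantine polynomials by nonnegative matrices \citep[cf.][]{bell}, and counting of sign patterns \citep{goldberg}.

Section~\ref{sec:prelim} formulates the problem and lists the cited results. Section~\ref{sec:main} gives the construction and the theorems. Section~\ref{sec:disc} discusses their scope, and Section~\ref{sec:concl} concludes.

\textit{Notation:}
$\Z_+$ is the set of nonnegative integers, $\one$ is the vector of ones, and $\ee_i$ is the $i$-th unit vector. Vector inequalities and $\mathrm{abs}(\cdot)$ are entrywise, and $\|\cdot\|$ is the maximum norm. The length of a word $s$ is $|s|$. The quantization interval is normalized to $d=2$, and $q$ rounds each component to a nearest point of $2\Z$. A set is computably enumerable (c.e.) if an algorithm lists its elements.

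\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Periodic Plants and the Closed-Form Quantizer}

Consider an $N$-periodic plant of order $n$,
\begin{equation}\label{eq:plant}
P:\quad x(k+1)=A_kx(k)+B_kv(k),\qquad y(k)=C_kx(k).
\end{equation}
Except in Section~\ref{sec:lti}, it is SISO. Its cycled plant $\check P$ \citep{bittanti} is the LTI system $(\check A,\check B,\check C)$ with $N$ inputs and $N$ outputs given by
\begin{equation}\label{eq:cycled}
\check x_{i+1}(k+1)=A_i\check x_i(k)+B_i\check v_i(k),\qquad \check y_i(k)=C_i\check x_i(k),\qquad i\in\Z/N\Z .
\end{equation}
The plant is periodically minimum phase if the invariant zeros of $\check P$ have modulus less than one.

A \emph{quantizer} $Q$ is any sequence of maps $(u(0),\dots,u(k))\mapsto v(k)\in2\Z$. Let $y_r$ be the response of $P$ to $u$ from the same initial state, and put
\[
w:=v-u,\qquad e:=y-y_r,\qquad E(Q):=\sup_{u\in l_\infty}\ \sup_k\|e(k)\| .
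\]
Thus $e$ is the zero-state response of $P$ to $w$.

\begin{lemma}[\citealp{okajima}, Theorems 2 and 3]\label{lem:okajima}
Suppose that $C_{k+1}B_k\ne0$ for all $k$. The quantizer
\[
Q^*:\quad \xi(k+1)=A_k\xi(k)+B_kw(k),\qquad v(k)=q\bigl(u(k)-(C_{k+1}B_k)^{-1}C_{k+1}A_k\xi(k)\bigr),
\]
with $\xi(0)=0$, has $E(Q^*)=\max_k|C_{k+1}B_k|$. Its state dynamics are asymptotically stable if and only if $P$ is periodically minimum phase.
\end{lemma}

This error cannot be improved by nonlinear quantizers. Indeed, fix the input before time $k$ and vary $u(k)$. Then $w(k)$ meets every residue class modulo $2$, so its range has diameter at least $2$. Since $e(k+1)-C_{k+1}B_kw(k)$ does not vary, every quantizer for every SISO plant satisfies
\begin{equation}\label{eq:lower}
E(Q)\ge\max_k|C_{k+1}B_k| .
\end{equation}

\subsection{Problem Formulation}

A quantizer is \emph{stable} if it maps each bounded input to a bounded output. Define
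\[
E^*(P):=\inf\{E(Q):Q\text{ is stable}\},
\]
and call $Q$ \emph{optimal} if it is stable and $E(Q)=E^*(P)$. Two broad notions of an explicit quantizer are considered.
\begin{itemize}
\item $Q$ is \emph{computable} if an algorithm returns $v(k)$ when given any rational $u(0),\dots,u(k)$. Its time and memory are unrestricted.
\item $Q$ is \emph{semialgebraic} if it has a finite-dimensional realization
\[
\xi(k+1)=\mathcal F(\xi(k),u(k),v(k)),\qquad v(k)=q\bigl(\mathcal H(\xi(k),u(k))\bigr),
\]
with semialgebraic maps $\mathcal F,\mathcal H$. The coefficients and the initial state may be arbitrary real numbers.
\end{itemize}
A phase counter can be included in $\xi$. The second class therefore contains all periodic linear dynamic quantizers of any order and period, and all piecewise affine or piecewise polynomial ones with finitely many pieces.

By Lemma~\ref{lem:okajima} and (\ref{eq:lower}), a rational minimum phase plant of relative degree one has an optimal quantizer in both classes, with ties rounded upward, say. The two hypotheses are now separated. Among SISO plants (\ref{eq:plant}) with rational coefficients and nilpotent $A_{N-1}\cdots A_0$, let
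\begin{itemize}
\item $\PP_1$ be the class of those with $C_{k+1}B_k\neq0$ for all $k$;
\item $\PP_0$ be the class of those for which $\check P$ has a nonsingular transfer matrix and no nonzero invariant zero.
\end{itemize}
All these plants are stable, with finite impulse response. Those in $\PP_0$ are periodically minimum phase.

\begin{prob}\label{prob}
Given $P\in\PP_0$ or $P\in\PP_1$, determine $E^*(P)$. If an optimal quantizer exists, find one that is computable or semialgebraic.
\end{prob}

\subsection{Results from Logic and Complexity Theory}

\begin{lemma}[Davis--Putnam--Robinson--Matiyasevich; see \citealp{mat}]\label{lem:mrdp}
For every c.e.\ set $\mathcal S\subset\Z_+^l$ there is an integer polynomial $D$ such that $h\in\mathcal S$ if and only if $D(h,h')=0$ for some vector $h'$ of nonnegative integers.
\end{lemma}

The next statement combines one-block quantifier elimination with the bound on the number of sign conditions of real polynomials.

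\begin{lemma}[\citealp{bpr}, Chapters 7 and 14]\label{lem:count}
Let each of $\Omega_1,\dots,\Omega_J\subset\R^l$ be defined by an existential formula with at most $L\ge2$ quantified variables and at most $L$ real polynomials of degree at most $d_0$. As $\omega$ ranges over $\R^l$, the set $\{j:\omega\in\Omega_j\}$ takes at most $(JL^L)^{O(1)}$ values. The implied constant depends only on $l$ and $d_0$.
\end{lemma}

The last statement is used only in Section~\ref{sec:approx}. Distances are relative Hamming distances.

\begin{lemma}[\citealp{justesen,bghsv,dinur}]\label{lem:pcp}
{\rm(i)} For some $\delta_0>0$ there are polynomial-time linear encodings $\Enc:\{0,1\}^l\to\{0,1\}^{O(l)}$ under which distinct words have distance at least $\delta_0$.

{\rm(ii)} For every $\delta>0$ there are $r_0\ge1$, $\delta'>0$ and a polynomial-time algorithm that converts a Boolean circuit into a nonempty list of constraints. Each constraint reads at most $r_0$ bits of the circuit input and of an auxiliary string. For an accepted input, some auxiliary string satisfies all constraints. For an input at distance at least $\delta$ from every accepted input, every auxiliary string violates a fraction at least $\delta'$ of them.
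\end{lemma}

\section{Main Results}\label{sec:main}

\subsection{Periodic Plants That Execute Programs}\label{sec:exec}

A \emph{program} has an alphabet $\{\pm1\}^r$ and a dimension $m\ge3$. For each letter $\sigma$ it has a rational matrix $M_\sigma\ge0$ and a rational vector $b_\sigma$, such that
\[
M_\sigma\one\le\one,\qquad 0\le b_\sigma\le\one,\qquad\text{rows $1$ and $2$ of $(M_\sigma,b_\sigma)$ are zero}.
\]
A \emph{policy} $\pi$ assigns a choice in $\{1,2\}$ to each nonempty word. The run on $\sigma_1\sigma_2\cdots$ is
\begin{equation}\label{eq:run}
\chi(0)=0,\qquad \chi(t)=M_{\sigma_t}\chi(t-1)+b_{\sigma_t}+\ee_{\pi(\sigma_1\cdots\sigma_t)} .
\end{equation}
The first two coordinates record the current choice. The policy is \emph{safe} if $\chi(t)\le\one$ on every run. For each $i\ge3$, fix a set $I_i\subset\{1,\dots,r\}$ such that row $i$ of $(M_\sigma,b_\sigma)$ depends only on the bits of $\sigma$ in $I_i$. Put
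\[
R:=12\max_i|I_i|+20 .
\]

The update (\ref{eq:run}) is described by finitely many \emph{rules}. For each $i\ge3$ and $\varsigma\in\{\pm1\}^{I_i}$ there is a rule $j$ with bit set $I(j)=I_i$, pattern $\varsigma^j=\varsigma$ and $f_j=\ee_i^\top$. Its data $(g_j,b_j)$ are row $i$ of $(M_\sigma,b_\sigma)$ for any $\sigma$ that extends $\varsigma$. One further rule has
\[
I(0)=\emptyset,\qquad f_0=\ee_1^\top+\ee_2^\top,\qquad g_0=0,\qquad b_0=1 .
\]

Fix $\gamma\in\{0,1\}$. The plant associated with the program has period $N=2+r+m+(\text{number of rules})$. In period $t\ge0$, the successive values $w(Nt),\dots,w(Nt+N-1)$ are named
\[
\underbrace{\alpha(t),\ \beta(t),\ \ell_1(t),\dots,\ell_r(t)}_{\text{bit slots}},\qquad
\underbrace{z_1(t),\dots,z_m(t)}_{\text{register slots}},\qquad
\underbrace{a_j(t)\text{ for each rule }j}_{\text{check slots}} .
\]
They are zero for $t<0$. Set $\rho:=(\alpha+\beta)/2$, $\kappa:=(\alpha-\beta)/2$, and
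\begin{align*}
\tau_j(t)&:=\rho(t)+\sum_{l\in I(j)}\varsigma^j_l\,\ell_l(t),\\
S_j(t)&:=f_jz(t)-g_jz(t-1)-4b_j\rho(t-1)-12\tau_j(t),\\
R_j&:=(f_j+g_j)\one+12(|I(j)|+1)\le R-6 .
\end{align*}
If $k$ is a slot of period $t$, the output error at time $k+1$ is defined as
\begin{equation}\label{eq:out}
e(k+1)=\begin{cases}
w(k)&\text{at a bit slot},\\[1mm]
\bigl(z_i(t)+4\kappa(t-1)\bigr)/5&\text{at register slot }i,\\[1mm]
\bigl(S_j(t)+\gamma a_j(t)+2a_j(t-3)\bigr)/(R_j+\gamma+2)&\text{at check slot }j.
\end{cases}
\end{equation}
This is a rational linear form in $w(k),\dots,w(k-3N)$ with $N$-periodic coefficients. It is realized by a plant (\ref{eq:plant}) of order $3N+1$ in which $A_k$ is the constant shift matrix and $B_k=\ee_1$.

\begin{lemma}\label{lem:class}
The associated plant belongs to $\PP_\gamma$, and every quantizer for it has $E(Q)\ge1$.
\end{lemma}
\begin{proof}
The gains $C_{k+1}B_k$ are $1$, $1/5$ and $\gamma/(R_j+\gamma+2)$. This settles the case $\gamma=1$, and (\ref{eq:lower}) gives the lower bound in both cases.

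Since $\check A$ is nilpotent, the system pencil of $\check P$ is singular at $\lambda\ne0$ exactly when a nonzero two-sided sequence $w(k)=\lambda^k\hat w_{k\bmod N}$ makes (\ref{eq:out}) vanish. Such a sequence is zero at the bit slots, and hence at the register slots. The remaining equations are $(\gamma+2\lambda^{-3N})a_j(t)=0$. For $\gamma=0$ they have no nonzero solution. For $\gamma=1$ the nonzero invariant zeros are the roots of $\lambda^{3N}=-2$.
\end{proof}

\begin{lemma}\label{lem:honest}
If the program has a safe policy, there is a quantizer with $E(Q)=1$ and $|w(k)|\le5$ for all inputs and times. In particular, $E^*(P)=1$ is attained.
\end{lemma}
\begin{proof}
The quantizer adds an offset to $u(k)$ before rounding. Thus $w(k)$ is the offset plus a rounding error $\delta(k)\in[-1,1]$.

\textit{Step 1: Offsets for extreme rounding errors.}
Suppose that all $\delta(k)$ are $\pm1$. Use the offset zero at bit and check slots. Then $\rho(t),\kappa(t)\in\{0,\pm1\}$ and $\rho(t)\kappa(t)=0$.

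Let $c(t)\in\R^m$ collect the register offsets. If $\rho(t)\rho(t-1)=0$, set $c(t)=0$. Otherwise let $t_0<t$ be the last period with $\rho(t_0)\rho(t_0-1)=0$, put $\sigma_t:=\rho(t)\ell(t)$, and set
\[
c(t)=M_{\sigma_t}c(t-1)+4\rho(t-1)\bigl(b_{\sigma_t}+\ee_{\pi(\sigma_{t_0+1}\cdots\sigma_t)}\bigr).
\]
Each offset depends only on earlier slots. The data are nonnegative, so $\mathrm{abs}(c(t))$ is at most four times the final state of the run on $\sigma_{t_0+1}\cdots\sigma_t$. By safety, $\|c(t)\|\le4$.

\textit{Step 2: The outputs.}
The bit outputs have modulus one. If $\kappa(t-1)\neq0$, then $c(t)=0$. Hence $|z_i(t)+4\kappa(t-1)|\le5$ in all cases.

For a rule $j$, put $D_j:=f_jc(t)-g_jc(t-1)-4b_j\rho(t-1)$, so that $|D_j|\le12$. Suppose that $|\tau_j(t)|=|I(j)|+1$. Then $\rho(t)\neq0$ and $\rho(t)\ell(t)$ extends $\varsigma^j$. If $\rho(t-1)\neq0$, then $D_j=0$ by the definition of $c(t)$. If $\rho(t-1)=0$, then $c(t)=c(t-1)=0$, and again $D_j=0$. In every other case $|\tau_j(t)|\le|I(j)|$, because $\tau_j(t)$ is an integer.

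Therefore $|D_j-12\tau_j(t)|\le12(|I(j)|+1)$ always. Adding the rounding errors at the registers gives $|S_j(t)|\le R_j$. Since $|a_j|\le1$, all outputs (\ref{eq:out}) have modulus at most one.

\textit{Step 3: General rounding errors.}
Given the past rounding errors, let $X_0,\dots,X_{k-1}$ be independent random signs with means $\delta(0),\dots,\delta(k-1)$. Let $\bar c(k)$ be the expectation of the offset that Step~1 assigns to slot $k$ for these signs. Define
\[
v(k)=q(u(k)+\bar c(k)),\qquad \delta(k)=v(k)-u(k)-\bar c(k)\in[-1,1].
\]
This is a deterministic causal rule. Each finite segment of $w$ is a convex combination of segments from Step~1, so $|e(k)|\le1$ and $|w(k)|\le5$. Lemma~\ref{lem:class} gives $E(Q)=1$.
\end{proof}

The converse is that every stable quantizer with error close to one can be forced to execute the program. The basic tool is the congruence $w(k)\equiv-u(k)\pmod2$. For $\iota=\pm1$ and $0<\eta<1$ it gives
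\begin{equation}\label{eq:push}
\iota w(k)\ge L\quad\text{and}\quad u(k)\equiv\iota(\eta-L)\!\!\pmod 2\qquad\Longrightarrow\qquad \iota w(k)\ge L+2-\eta .
\end{equation}
A quantizer might try to evade a rule by placing a large value in its check slot. The next lemma excludes this.

\begin{lemma}\label{lem:check}
Let $Q$ be stable with $E(Q)\le1+\varepsilon$, where $0\le\varepsilon<1$. Then $|a_j(t)|\le1+12R\varepsilon$ for every input, rule and period.
\end{lemma}
\begin{proof}
Fix $\eta\in(\varepsilon,1)$. At a bit slot $|w|\le1+\varepsilon$, so the input $\mp(1-\eta)$ forces $w=\pm(1-\eta)$. Suppose that some input yields $\iota a_j(t-3)=1+\Delta$ with $\iota=\pm1$ and $\Delta>12R\eta$. Continue it so that
\[
\kappa(t-2)=\iota(1-\eta),\quad \kappa(t-1)=-\iota(1-\eta),\quad \rho(t-1)=0,\quad \tau_j(t)=-\iota(1-\eta)(|I(j)|+1).
\]
The register outputs give $-\iota z_i(t-1)\ge-1-9\eta$ and $\iota z_i(t)\ge-1-9\eta$. By (\ref{eq:push}), suitable register inputs raise all these bounds to $1-10\eta$. Since $f_j,g_j\ge0$, it follows that $\iota S_j(t)\ge R_j(1-10\eta)$. The output of check slot $j$ then requires
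\[
\gamma\,\iota a_j(t)\le\gamma-2\Delta+11R\eta .
\]
For $\gamma=0$ this is a contradiction.

For $\gamma=1$, a further use of (\ref{eq:push}) gives $-\iota a_j(t)\ge1+2\Delta-12R\eta$. So the positive quantity $|a_j|-1-12R\eta$ at least doubles in three periods. Only residues modulo $2$ were prescribed, so the continuation can be taken in $[-1,1]$. Repeating it gives a bounded input with unbounded output, contrary to stability.

Hence $|a_j|\le1+12R\eta$ in both cases. Let $\eta$ decrease to $\varepsilon$.
\end{proof}

A period is \emph{regular}, with letter $\sigma$ and precision $\eta$, if the inputs at its bit slots are $-(1-\eta)(1,1,\sigma)$ and the inputs at its check slots equal $1-\eta$. If $12R\varepsilon<\eta<1$, the bit outputs and Lemma~\ref{lem:check} force
\begin{equation}\label{eq:regular}
\alpha=\beta=1-\eta,\qquad \ell=(1-\eta)\sigma,\qquad a_j=-(1-\eta).
\end{equation}
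As long as all periods are of this kind, $\kappa=0$, and therefore
\begin{equation}\label{eq:range}
-7\le z_i(t)\le5+5\varepsilon .
\end{equation}
Call $\zeta\in\R^m$ a \emph{certificate} for period $t$ if $z(t)\ge\one+4\zeta$. By (\ref{eq:range}), $-2\cdot\one$ is always a certificate, and no entry of a certificate exceeds $1+5\varepsilon/4$.

\begin{lemma}\label{lem:sim}
Let $Q$ be stable with $E(Q)\le1+\varepsilon$, and let $t\ge3$. Suppose that periods $0,\dots,t$ are regular with precisions in $(12R\varepsilon,1)$, and that the last four precisions are at most $\eta\le1/R$. Let $\sigma$ be the letter of period $t$ and $\zeta$ a certificate for period $t-1$. In period $t$, apply the input $0$ at registers $1$ and $2$, and the input
\[
1-4(M_\sigma\zeta+b_\sigma)_i+(R+1)\eta
\]
at each register $i\ge3$. Then $\max\{z_1(t),z_2(t)\}\ge2$, and
\begin{equation}\label{eq:cert}
\zeta'_1=\zeta'_2=-2,\qquad \zeta'_i=(M_\sigma\zeta+b_\sigma)_i-R\eta\quad(i\ge3)
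\end{equation}
is a certificate for period $t$. If $z_\nu(t)>0$ for $\nu\in\{1,2\}$, then $\zeta'_\nu$ may be replaced by $1/4$.
\end{lemma}
\begin{proof}
Let $j$ be a rule whose pattern agrees with $\sigma$. By (\ref{eq:out}) and (\ref{eq:regular}),
\[
S_j(t)\ge-(R_j+\gamma+2)(1+\varepsilon)+(\gamma+2)(1-\eta)\ge-R_j-4\eta .
\]
Insert $z(t-1)\ge\one+4\zeta$, $\rho(t-1)\ge1-\eta$ and $\tau_j(t)\ge(1-\eta)(|I(j)|+1)$. This gives
\[
f_jz(t)\ge-f_j\one+4(g_j\zeta+b_j)-R\eta .
\]
For a register $i\ge3$, (\ref{eq:push}) now yields $z_i(t)\ge1+4(M_\sigma\zeta+b_\sigma)_i-(R+1)\eta$, which implies (\ref{eq:cert}). Rule $0$ yields $z_1(t)+z_2(t)\ge2-R\eta>0$. Both terms are even integers because their inputs are zero. The remaining claims follow.
\end{proof}

Two features of the lemma will be used. The inputs depend only on the letters, precisions and certificates, and not otherwise on $Q$. Also, since $M_\sigma\one\le\one$, the losses $R\eta$ accumulate at most additively over successive periods.

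\subsection{Uncomputability of Optimal Quantizers}\label{sec:uncomp}

Let $\A_1,\A_2$ be sets of binary words, and let each word $s$ be assigned a finite input $U_s$. A quantizer \emph{separates} the two sets on these inputs if its last output on $U_s$ is nonpositive for $s\in\A_1$ and positive for $s\in\A_2$.

\begin{lemma}\label{lem:reduction}
Fix $\gamma\in\{0,1\}$. From an index of a machine that enumerates two sets $\A_1,\A_2$ of binary words, one can compute a plant $P\in\PP_\gamma$, whose order and period do not depend on the index, with the following properties.
\begin{enumerate}
\item[(i)] If $\A_1\cap\A_2=\emptyset$, then $E^*(P)=1$ is attained by a quantizer with $|w|\le5$.
\item[(ii)] If $\A_1\cap\A_2\ne\emptyset$, then $E^*(P)>1$.
\item[(iii)] There are rational inputs $U_s$, computable from $s$, on which every stable quantizer with $E(Q)=1$ separates $\A_1$ and $\A_2$.
\end{enumerate}
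\end{lemma}
\begin{proof}
The program reads a word $s$ and stores the current choice. If the choice was $\nu$, a later proof that $s\in\A_\nu$ drives one coordinate above one.

\textit{Step 1: Words as linear inequalities.}
Start from $1/2$, and apply $p\mapsto p/3$ for each digit $0$ of $s$ and $p\mapsto(p+2)/3$ for each digit $1$. The result $p_s$ is the midpoint of a gap of length $3^{-|s|-1}$ in the Cantor set. Distinct words give distinct gaps, so
\begin{equation}\label{eq:isolated}
(p_{s'}-p_s)^2\ge\omega_s:=9^{-|s|-2}\qquad(s'\ne s).
\end{equation}
For $\mu\in\R^5$ and $\nu\in\{1,2\}$ define
\[
\Lambda_{s,\nu}(\mu):=\bigl(1-(1-p_s)^2\bigr)\mu_1+(1-p_s^2)\mu_2+\mu_3+\omega_s\mu_{3+\nu}.
\]
The four coefficients lie in $[0,1]$. Expansion shows that
\begin{equation}\label{eq:tangent}
\Lambda_{s,\nu}(\mu)=1-(p-p_s)^2+\omega_s\mu_{3+\nu}\qquad\text{if }(\mu_1,\mu_2,\mu_3)=(p,\,1-p,\,p(1-p)).
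\end{equation}

For each $\nu$ and $s\in\A_\nu$, clear the denominators in $\Lambda_{s,\nu}(\mu)\le1$ to obtain an inequality $\sum_{i=1}^5h_i\mu_i\le h_0$. The resulting vectors $(h_0,\dots,h_5)\in\Z_+^6$ form a c.e.\ set. By Lemma~\ref{lem:mrdp}, they are exactly the first six coordinates of the zeros $h\in\Z_+^{L+1}$ of an integer polynomial $D$. Treating the machine index as one more variable in that lemma makes $L$, and a bound on the degree of $D$, independent of the index. Put
\[
G(h):=h_0+(h_1+\dots+h_5)D(h)^2=\sum_a G_ah^a ,
\]
where $a$ runs over all multi-indices up to a fixed degree. If $\mu\in[0,1]^5$ satisfies all the listed inequalities, then
\begin{equation}\label{eq:G}
\sum_{i=1}^5h_i\mu_i\le G(h)\qquad\text{for every }h\in\Z_+^{L+1},
\end{equation}
as is seen by considering $D(h)=0$ and $D(h)^2\ge1$ separately.

\textit{Step 2: The program.}
The letters are \textsf{init}, $0$, $1$, \textsf{store}, \textsf{load} and $\textsf{count}_0,\dots,\textsf{count}_L$. Copies of \textsf{init} are added to make their number a power of two, and every $I_i$ is the full bit set. The coordinates are the choice $(\theta_1,\theta_2)$, a memory $\mu\in\R^5$, vectors $Y,Z\in\R^5$, vectors $X,\bar X$ indexed by $a$, and an alarm $F$. All updates use the values from the previous step.

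The memory becomes
\[
\begin{array}{ll}
(1/2,\ 1/2,\ 1/4,\ 0,\ 0)&\text{under \textsf{init}},\\
(\mu_1/3,\ (\mu_2+2)/3,\ (\mu_3+2\mu_1)/9,\ 0,\ 0)&\text{under }0,\\
((\mu_1+2)/3,\ \mu_2/3,\ (\mu_3+2\mu_2)/9,\ 0,\ 0)&\text{under }1,\\
(\mu_1,\ \mu_2,\ \mu_3,\ \theta_1,\ \theta_2)&\text{under \textsf{store}},
\end{array}
\]
and is unchanged otherwise.

Every letter other than a count sets $Z=0$, sets $X$ to the indicator of the constant monomial, and sets $\bar X$ to the complementary indicator. It sets $Y=\mu$ if it is \textsf{load}, and $Y=0$ otherwise.

By the binomial theorem, replacing $h_l$ by $h_l+1$ multiplies the vector $(h^a)_a$ by a nonnegative integer matrix $T_l$. Choose a rational $\lambda\in(0,1/2]$ with $\lambda T_l\one\le\one$ for all $l$. The letter $\textsf{count}_l$ acts by
\[
X\mapsto\lambda T_lX,\qquad \bar X\mapsto\lambda T_l\bar X+\one-\lambda T_l\one,\qquad Y\mapsto\lambda Y,\qquad Z_i\mapsto\lambda(Z_i+[i=l]Y_i),
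\]
where $[i=l]$ is $1$ if $i=l$ and $0$ otherwise.

Let $G_a^\pm$ be the positive and negative parts of $G_a$, and let $\vartheta:=1/(5+\sum_a|G_a|)$. The letter \textsf{init} sets $F=0$. Every other letter sets
\[
F=1-\vartheta\sum_aG_a^++\vartheta\Bigl(\sum_iZ_i+\sum_aG_a^+\bar X_a+\sum_aG_a^-X_a\Bigr).
\]
These updates satisfy the sign and row-sum conditions for a program. Only \textsf{store} reads the choice coordinates, and \textsf{init} reads no coordinate.

Suppose that a letter other than a count has set $Y=\mu'$, and that each $\textsf{count}_l$ is then applied $h_l$ times. With $H:=\sum_lh_l$, one has
\[
X_a=\lambda^Hh^a,\qquad \bar X=\one-X,\qquad Y=\lambda^H\mu',\qquad Z_i=\lambda^Hh_i\mu'_i .
\]
The next letter, unless it is \textsf{init}, therefore produces
\begin{equation}\label{eq:alarm}
F=1+\vartheta\lambda^H\Bigl(\sum_{i=1}^5h_i\mu_i'-G(h)\Bigr).
\end{equation}
This identity holds for every real $\mu'$.

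\textit{Step 3: A safe policy when the sets are disjoint.}
Let $s$ be the word of digits read since the last \textsf{init}, or since the start if there was none. Choose $2$ if $s\in\A_1$, and $1$ otherwise. Thus $\nu$ is never chosen when $s\in\A_\nu$.

Prefixing \textsf{init} to a run leaves the choices unchanged and can only increase the states. So it suffices to consider runs that begin with \textsf{init}. On these, $(\mu_1,\mu_2,\mu_3)=(p_s,1-p_s,p_s(1-p_s))$, and $(\mu_4,\mu_5)$ is zero or records the choice for $s$. By (\ref{eq:isolated}) and (\ref{eq:tangent}), $\mu$ satisfies all the listed inequalities, as does the zero vector. Then (\ref{eq:G}) and (\ref{eq:alarm}) give $F\le1$. The other coordinates stay in $[0,1]$ by their update formulas. Lemma~\ref{lem:honest} proves (i).

\textit{Step 4: The input $U_s$.}
Put $T:=3+|s|$ and
\[
\eta_0:=\frac{\omega_s}{32(|s|+4)R}.
\]
Make periods $0,\dots,T$ regular with precision $\eta_0$. Periods $0,\dots,3$ carry \textsf{init}, and periods $4,\dots,T$ carry the digits of $s$. In periods $0,1,2$ use zero register inputs. Afterwards use the inputs of Lemma~\ref{lem:sim}, starting from the certificate $-2\cdot\one$ and updating it by (\ref{eq:cert}). Let $U_s$ be this input up to and including register slot $1$ of period $T$. It is rational and computable from $s$, and the last output on it is $z_1(T)$.

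\textit{Step 5: A wrong choice is detected.}
Let $s\in\A_\nu$. The claim is that there is $\varepsilon_{s,\nu}>0$ such that every stable $Q$ with $E(Q)\le1+\varepsilon_{s,\nu}$ has $z_\nu(T)\le0$ on the input of Step~4.

Let $h$ be a zero of $D$ that represents the inequality $\Lambda_{s,\nu}\le1$. Put
\[
H:=\sum_lh_l,\qquad \Delta:=\frac{\vartheta\lambda^Hh_0\omega_s}{8},\qquad \eta_1:=\min\Bigl\{\eta_0,\frac{\Delta}{2(H+2)R}\Bigr\},\qquad \varepsilon_{s,\nu}:=\frac{\eta_1}{13R}.
\]
Suppose that $z_\nu(T)>0$, and set entry $\nu$ of the certificate for period $T$ to $1/4$. Make all later periods regular with precision $\eta_1$.

Give periods $T+1,T+2,T+3$ the letters \textsf{store}, \textsf{load}, \textsf{load}, and apply Lemma~\ref{lem:sim} to them with $\eta=\eta_0$. Let $\mu'$ be the memory part of the resulting certificate. Its entries $1,2,3,3+\nu$ fall short of $p_s$, $1-p_s$, $p_s(1-p_s)$, $1/4$ by at most $(|s|+4)R\eta_0$ each. By (\ref{eq:tangent}),
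\[
\Lambda_{s,\nu}(\mu')\ge1+\omega_s/4-4(|s|+4)R\eta_0=1+\omega_s/8 .
\]

From period $T+4$ on, the lemma applies with $\eta=\eta_1$. Use \textsf{load}, then the $H$ count letters that spell $h$, and then one more count letter. Since $G(h)=h_0$, (\ref{eq:alarm}) would give an alarm of at least $1+\Delta$ if these periods caused no loss. Their total loss is at most $(H+2)R\eta_1\le\Delta/2$. So some certificate has an entry at least $1+\Delta/2>1+5\varepsilon_{s,\nu}/4$. This contradicts (\ref{eq:range}) and proves the claim.

Lemma~\ref{lem:sim} also gives $\max\{z_1(T),z_2(T)\}\ge2$. Together with the claim, this proves (iii). If $s$ lies in both sets, it shows that no stable quantizer has $E(Q)\le1+\min_\nu\varepsilon_{s,\nu}$, which proves (ii).
\end{proof}

\begin{theorem}\label{thm:main}
Each of the classes $\PP_0$ and $\PP_1$ contains a plant $P$ with the following properties.
\begin{enumerate}
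\item[(i)] $E^*(P)=1$, and there is an optimal quantizer with $|v(k)-u(k)|\le5$ for all inputs and times.
\item[(ii)] No optimal quantizer is computable.
\item[(iii)] No optimal quantizer is semialgebraic.
\end{enumerate}
\end{theorem}
\begin{proof}
For $\nu=1,2$, let $\A_\nu$ consist of the following words:
\begin{itemize}
\item $0s'$, where the machine with code $s'$ halts on input $s'$ with output $\nu$;
\item $1s's''$, where $|s'|=2^l$ and $|s''|=l$ for some $l\ge1$, and the digit of $s'$ with binary address $s''$ is $\nu-1$.
\end{itemize}
The sets are c.e.\ and disjoint. Let $P$ be given by Lemma~\ref{lem:reduction}. Then (i) holds, and every optimal quantizer separates the sets.

\textit{Step 1: Computable quantizers.}
Suppose that an optimal quantizer is computable. Consider the machine that, on input $s'$, computes the last output on $U_{0s'}$. It returns $1$ if this output is positive, and $2$ otherwise. Run it on its own code $s'$. If it returns $1$, then $0s'\in\A_1$, so the output was nonpositive. If it returns $2$, then $0s'\in\A_2$, so the output was positive. Both cases are contradictory.

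\textit{Step 2: Semialgebraic quantizers.}
Suppose that an optimal quantizer is semialgebraic. In the construction of $U_s$, from period $3$ on, the certificate entries with index at least $3$ differ from those of a safe run by less than one. The other two entries are not read. Hence the entries of $U_s$ are bounded independently of $s$. Moreover $|w|\le9$, by (\ref{eq:out}) and Lemma~\ref{lem:check}. So $v$ takes only finitely many values on these inputs, and the part of the graph of $q$ that is used is semialgebraic.

Fix $l$ and consider the words $1s's''$ with $|s''|=l$ and $|s'|=2^l$. They have the same length, and so the same precision $\eta_0$. Let $\omega(s')=(\xi,\zeta)$ consist of the quantizer state and the certificate at the end of the period that carries the last digit of $s'$. This point does not depend on $s''$, and its dimension does not depend on $l$.

For each $s''$, let $\Omega_{s''}$ be the set of points $(\xi,\zeta)$ from which the remaining $l$ periods of the construction keep $v$ in that finite set and end with a positive output. The inputs and certificates evolve affinely. Hence $\Omega_{s''}$ has an existential definition with $O(l)$ variables and $O(l)$ polynomials of bounded degree. The constants depend only on the plant and the quantizer, since $\eta_0$ enters only as a coefficient.

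By Lemma~\ref{lem:count}, these $2^l$ sets admit at most $2^{O(l\log l)}$ membership patterns. By separation, $\omega(s')\in\Omega_{s''}$ exactly when the digit of $s'$ with address $s''$ is $1$. So all $2^{2^l}$ patterns occur, which is impossible for large $l$.
\end{proof}

\begin{theorem}\label{thm:undec}
There are fixed $n$ and $N$ such that, for each $\gamma\in\{0,1\}$, no algorithm decides whether $E^*(P)=1$ or $E^*(P)>1$ for plants $P\in\PP_\gamma$ of order $n$ and period $N$ with $\max_k|C_{k+1}B_k|=1$.
\end{theorem}
\begin{proof}
Given a machine, let $\A_1=\A_2$ contain the empty word if the machine halts, and be empty otherwise. For the plant of Lemma~\ref{lem:reduction}, $E^*(P)>1$ exactly when the machine halts.
\end{proof}

\begin{remark}[Relation to the closed-form quantizer]
For the plant in $\PP_1$ of Theorem~\ref{thm:main}, $Q^*$ has error one but is unstable. Stability thus costs nothing in accuracy, but it can be achieved at that accuracy only by an uncomputable quantizer. By Theorem~\ref{thm:undec}, it is undecidable whether stability raises the optimal error above the value in Lemma~\ref{lem:okajima}. For $\gamma=0$, the proof of Lemma~\ref{lem:check} does not use stability, so the results for $\PP_0$ also hold if unstable quantizers are admitted.
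\end{remark}

\begin{remark}[Finite alphabets]
The lower-bound arguments prescribe inputs only modulo $2$. Theorems~\ref{thm:main} and~\ref{thm:undec} therefore remain true if the inputs are restricted to $[-1,1]$. The quantizer of Lemma~\ref{lem:honest} then uses only the seven levels $0,\pm2,\pm4,\pm6$.
\end{remark}

\subsection{Complexity of Nearly Optimal Quantizers}\label{sec:approx}

The margins $\varepsilon_{s,\nu}$ above tend to zero for long words. A program with a short test, each of whose rows reads only a few letter bits, gives a uniform margin.

\begin{theorem}\label{thm:approx}
There are rational constants $\varepsilon_0>0$ and $\eta\in(0,1)$ with the following property. For each $\gamma\in\{0,1\}$, a polynomial-time algorithm maps any Boolean circuits $\Phi_1,\Phi_2$ on $\{0,1\}^l\times\{0,1\}^l$ to a plant $P\in\PP_\gamma$ such that, with $\A_\nu:=\{s:\Phi_\nu(s,s')=1\text{ for some }s'\}$:
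\begin{enumerate}
\item[(i)] $E^*(P)=1$ if $\A_1\cap\A_2=\emptyset$, and $E^*(P)\ge1+\varepsilon_0$ otherwise.
\item[(ii)] Every stable quantizer with $E(Q)\le1+\varepsilon_0$ separates $\A_1$ and $\A_2$ on inputs $U_s$ that do not depend on $Q$. These inputs are computable in polynomial time, have length less than $4N$, and take values in $\{0,\pm(1-\eta)\}$.
\end{enumerate}
In particular, it is NP-hard to distinguish $E^*(P)=1$ from $E^*(P)\ge1+\varepsilon_0$ in either class.
\end{theorem}
\begin{proof}
\textit{Step 1: The program.}
Since $\Enc$ is linear, one can build in polynomial time a circuit that accepts exactly the pairs $(\Enc(s),\Enc(s'))$ with $\Phi_\nu(s,s')=1$. Apply Lemma~\ref{lem:pcp}(ii) to it with $\delta=\delta_0/8$, for $\nu=1,2$. This gives two lists of constraints. A letter is a triple $(W,W',\Pi)$, where $W,W'$ have the length of a codeword and $\Pi$ is an auxiliary string long enough for both lists. Bits are identified with signs.

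Fix a rational $\Delta$ with $0<\Delta\le\min\{\delta_0/4,\delta'\}/4$. Besides the choice $(\theta_1,\theta_2)$, the program has the following coordinates:
\begin{itemize}
\item two indicators for each position of $W$, which record whether its current bit is $0$ or $1$;
\item an agreement coordinate for each position, which copies the previous value of the indicator selected by the current bit;
\item an indicator for each constraint, which records whether the current letter satisfies it;
\item copies $\phi_1,\phi_2$ of the previous $\theta_1,\theta_2$;
\item alarms $F_1,F_2$, computed from the previous step as
\[
F_\nu=\tfrac12+\tfrac14(\text{mean agreement})+\tfrac14(\text{mean indicator of list }\nu)+\Delta\phi_\nu .
\]
\end{itemize}
Each row reads at most $r_0$ letter bits. Enlarging one bit set if necessary, and adding unused bits, one may take $R=12r_0+20$. There are polynomially many rules, so the associated plant is computable in polynomial time.

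\textit{Step 2: Safety when the sets are disjoint.}
Choose $2$ if the current $W$ is at distance less than $\delta_0/2$ from $\Enc(\A_1)$, and choose $1$ otherwise. Whenever $\nu$ is chosen, $W$ is at distance at least $\delta_0/2$ from $\Enc(\A_\nu)$.

Consider the first component of the next letter. Either it differs from $W$ in a fraction at least $\delta_0/4$ of the positions, or it is at distance at least $\delta_0/4$ from $\Enc(\A_\nu)$. In the second case the first two components together are at distance at least $\delta_0/8$ from every accepted pair, so a fraction at least $\delta'$ of list $\nu$ is violated. In either case the loss offsets the term $\Delta\phi_\nu$, and $F_\nu\le1$. This bound is immediate when $\phi_\nu=0$. The policy is therefore safe, and $E^*(P)=1$ by Lemma~\ref{lem:honest}.

\textit{Step 3: Separation.}
Put $\eta:=\Delta/(24R)$ and $\varepsilon_0:=\eta/(13R)$. Make all periods regular with precision $\eta$. Periods $0,\dots,3$ carry a letter whose first component is $\Enc(s)$, and periods $0,1,2$ have zero register inputs. Apply Lemma~\ref{lem:sim} from period $3$ on, starting from $-2\cdot\one$. Let $U_s$ end at register slot $1$ of period $3$. It has the stated length and values.

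Let $Q$ be stable with $E(Q)\le1+\varepsilon_0$. Suppose that $s\in\A_\nu$ and $z_\nu(3)>0$. Give periods $4$ and $5$ a letter with first component $\Enc(s)$ that satisfies all of list $\nu$. The certificate for period $5$ then has $F_\nu$-entry at least
\[
1+\Delta/4-3R\eta=1+\Delta/8>1+5\varepsilon_0/4,
\]
contrary to (\ref{eq:range}). Thus $s\in\A_\nu$ implies $z_\nu(3)\le0$. Since $\max\{z_1(3),z_2(3)\}\ge2$, both (ii) and the second part of (i) follow. Taking $\Phi_1=\Phi_2$ reduces circuit satisfiability to the gap problem.
\end{proof}

\begin{remark}[Online cost]\label{rem:factor}
Suppose that every $P\in\PP_\gamma$ has a stable quantizer with $E(Q)\le(1+\varepsilon_0)E^*(P)$ whose first $4N$ outputs, on inputs in $\{0,\pm(1-\eta)\}$, are computed by a Boolean circuit of size polynomial in the description of $P$. Apply Theorem~\ref{thm:approx}(ii) to the words of each length in a language and in its complement. It follows that every language in $\mathrm{NP}\cap\mathrm{coNP}$ has polynomial-size circuits. The digits of the prime factorization form such a language, so integer factoring has polynomial-size circuits too. No limit is placed here on the effort spent in designing the quantizer.
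\end{remark}

\subsection{Time-Invariant Plants via Cyclic Reformulation}\label{sec:lti}

For a plant with several inputs, a quantizer takes values in a product of copies of $2\Z$ and sees all components of $u(k)$ at once. The other definitions are unchanged.

\begin{corollary}\label{cor:lti}
Theorem~\ref{thm:main}, the undecidability in fixed dimension of Theorem~\ref{thm:undec}, and the NP-hardness in Theorem~\ref{thm:approx} also hold for square multivariable LTI plants with rational coefficients, nilpotent $A$ and nonsingular $CB$.
\end{corollary}
\begin{proof}
Let $P$ be associated with a program, with $\gamma=1$. Then $\check A$ is nilpotent, and $\check C\check B$ is a permutation matrix times a nonsingular diagonal matrix. By (\ref{eq:cycled}), for each $i\in\{0,\dots,N-1\}$ the signals in channel $k+i$ at time $k$ form a copy of $P$ started at phase $i$. These $N$ copies do not interact.

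Given a stable quantizer for $\check P$, feed $u(k)$ into channel $k\bmod N$, feed zero into the other channels, and read channel $k\bmod N$. The result is a stable quantizer for $P$ with no larger error. It is computable or semialgebraic if the original one is. In particular, $E^*(\check P)\ge E^*(P)$.

Suppose now that the program has a safe policy. The quantizer of Lemma~\ref{lem:honest} has zero offsets throughout period $0$, so fewer than $N$ initial zero inputs produce no error. Running it after $i$ such inputs serves copy $i$, with error at most one and $|w|\le5$. Hence $E^*(\check P)=1$ is attained. Each of the three statements now passes from $P$ to $\check P$.
\end{proof}

\subsection{Example}

Take one letter ($r=0$), $m=3$, and the update $\chi_3(t)=\chi_3(t-1)/2+b$ with rational $b\in[0,1]$. There are two rules and $N=7$:
\[
\begin{array}{ll}
S_0(t)=z_1(t)+z_2(t)-4\rho(t-1)-12\rho(t),&R_0=14,\\[1mm]
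S_1(t)=z_3(t)-\tfrac12z_3(t-1)-4b\rho(t-1)-12\rho(t),\quad&R_1=27/2 .
\end{array}
\]
For $\gamma=1$, the gains $C_{k+1}B_k$ and the nonzero zeros, which solve $\lambda^{21}=-2$, do not depend on $b$. The optimal error does. If $b\le1/2$, every policy is safe and $E^*(P)=1$. If $b>1/2$, the third certificate entry converges to $2(b-R\eta)$, which exceeds one for small $\eta$, and so $E^*(P)>1$. For comparison, at $b=1/2$ the static quantizer $v=q(u)$ has error $21/17$, the largest absolute row sum in (\ref{eq:out}).

\section{Discussion}\label{sec:disc}

For a minimum phase plant of relative degree one, each input can cancel the influence of the past on the next output without endangering stability. The check slots in (\ref{eq:out}) show how this fails when either hypothesis is removed. For $\gamma=0$ the correcting input acts three periods late. For $\gamma=1$ it acts at once, but it excites an unstable zero. In both cases the quantizer must keep several future outputs within bounds by earlier decisions, and a correct decision can depend on an arbitrarily long future input.

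The results concern optimality among all stable causal quantizers. Theorem~\ref{thm:main} shows that no linear dynamic quantizer attains this optimum for the constructed plants. It does not determine the complexity of finding the best linear one. It also does not exclude nearly optimal designs for a fixed plant; compare the approximation scheme for peak-to-peak control in \citet{shamma}. Closed forms for special subclasses, such as minimum phase plants of uniform relative degree, are not excluded either.

The plants in Theorems~\ref{thm:main} and~\ref{thm:undec} have a large order and period, and the constant $\varepsilon_0$ is small. None of these has been optimized. Corollary~\ref{cor:lti} trades the period for the number of channels, so SISO time-invariant plants are not covered.

\section{Conclusion}\label{sec:concl}

For SISO periodic plants, relative degree one and minimum phase together give a closed-form quantizer that is optimal among all stable causal quantizers. With only one of these properties, Problem~\ref{prob} has no general solution, even for rational plants with finite impulse response. Optimal quantizers can exist while all of them are uncomputable and none is semialgebraic. Deciding whether the optimal error equals one is impossible, and approximating it within a certain constant factor is NP-hard.

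It remains open whether the same phenomena occur for a scalar nonminimum phase transfer function, and how large the constant in Theorem~\ref{thm:approx} can be made.

\begin{thebibliography}{99}\small

\bibitem[Azuma and Sugie(2008a)]{as1}
S.~Azuma and T.~Sugie. Optimal dynamic quantizers for discrete-valued input control. \emph{Automatica}, 44, 2008.

\bibitem[Azuma and Sugie(2008b)]{as2}
S.~Azuma and T.~Sugie. Synthesis of optimal dynamic quantizers for discrete-valued input control. \emph{IEEE Trans. Automat. Control}, 53, 2008.

\bibitem[Basu et~al.(2006)]{bpr}
S.~Basu, R.~Pollack, and M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}. 2nd edition, Springer, 2006.

\bibitem[Bell et~al.(2013)]{bell}
P.~C.~Bell, V.~Halava, and M.~Hirvensalo. Decision problems for probabilistic finite automata on bounded languages. \emph{Fund. Inform.}, 123, 2013.

\bibitem[Ben-Sasson et~al.(2006)]{bghsv}
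E.~Ben-Sasson, O.~Goldreich, P.~Harsha, M.~Sudan, and S.~Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. \emph{SIAM J. Comput.}, 36, 2006.

\bibitem[Bittanti and Colaneri(2009)]{bittanti}
S.~Bittanti and P.~Colaneri. \emph{Periodic Systems: Filtering and Control}. Springer, 2009.

\bibitem[Blondel and Tsitsiklis(2000)]{bt}
V.~D.~Blondel and J.~N.~Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. \emph{Systems Control Lett.}, 41, 2000.

\bibitem[Boche and Pohl(2020)]{boche}
H.~Boche and V.~Pohl. On the algorithmic solvability of spectral factorization and applications. \emph{IEEE Trans. Inform. Theory}, 66, 2020.

\bibitem[Dinur(2007)]{dinur}
I.~Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 54, 2007.

\bibitem[Fijalkow et~al.(2019)]{fijalkow}
N.~Fijalkow, J.~Ouaknine, A.~Pouly, J.~Sousa-Pinto, and J.~Worrell. On the decidability of reachability in linear time-invariant systems. In \emph{Proc. HSCC}, 2019.

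\bibitem[Goldberg and Jerrum(1995)]{goldberg}
P.~W.~Goldberg and M.~R.~Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18, 1995.

\bibitem[Gutman and Cwikel(1986)]{gutman}
P.-O.~Gutman and M.~Cwikel. Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states. \emph{IEEE Trans. Automat. Control}, 31, 1986.

\bibitem[Justesen(1972)]{justesen}
J.~Justesen. A class of constructive asymptotically good algebraic codes. \emph{IEEE Trans. Inform. Theory}, 18, 1972.

\bibitem[Matiyasevich(1993)]{mat}
Yu.~V.~Matiyasevich. \emph{Hilbert's Tenth Problem}. MIT Press, 1993.

\bibitem[Okajima(2026)]{okajima}
H.~Okajima. Optimal dynamic quantizers for periodically time-varying systems via cyclic reformulation. arXiv:2611.20515, 2026.

\bibitem[Rabin(1957)]{rabin}
M.~O.~Rabin. Effective computability of winning strategies. In \emph{Contributions to the Theory of Games III}, Princeton University Press, 1957.

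\bibitem[Sawada and Shin(2010)]{sawada}
K.~Sawada and S.~Shin. Dynamic quantizer synthesis based on invariant set analysis for SISO systems with discrete-valued input. \emph{Trans. Inst. Systems, Control and Information Engineers}, 23, 2010.

\bibitem[Shamma(1996)]{shamma}
J.~S.~Shamma. Optimization of the $\ell^\infty$-induced norm under full state feedback. \emph{IEEE Trans. Automat. Control}, 41, 1996.

\bibitem[Stoorvogel(1995)]{stoorvogel}
A.~A.~Stoorvogel. Nonlinear $\mathcal L_1$ optimal controllers for linear systems. \emph{IEEE Trans. Automat. Control}, 40, 1995.

\bibitem[Vidal et~al.(2000)]{vidal}
R.~Vidal, S.~Schaffert, J.~Lygeros, and S.~Sastry. Controlled invariance of discrete time systems. In \emph{Proc. HSCC}, 2000.

\bibitem[Villanueva and Houska(2026)]{villanueva}
M.~E.~Villanueva and B.~Houska. Verifying control invariance of H-polytopes is coNP-complete. arXiv:2610.36773, 2026.

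\end{thebibliography}

\end{document}
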